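# Recovering Gradient Sign From Modulus: The Round Complexity of Sign-Free Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-prioritized wireless federated learning (FL) splits each local gradient into a sign packet and a modulus packet, and discards the latter when the former is lost. We ask what the server can learn if no sign packet ever arrives. Consider $K$ devices with strongly convex losses of condition number $\kappa$, a model of dimension $l$, and moduli accurate to $b$ bits, where $b$ is at least logarithmic in the problem parameters. We show that $O(\kappa\log(2Kl))$ slightly perturbed broadcasts recover the signs of all devices at once. If the Hessians are Lipschitz, $O(1+\sqrt{l/b})$ broadcasts also suffice, whatever the condition number. Training from moduli alone therefore converges linearly, although training from signs alone can be impossible. For quadratic losses, losing every sign packet adds about $\min\{\kappa,\sqrt{l/b}\}$ rounds to accelerated gradient descent. With many devices, a lower bound for all adaptive randomized protocols matches this cost up to one logarithmic factor, and up to a constant in two regimes. In one of them the optimal round count at accuracy $\epsilon$ is $\Theta(\kappa\log(1/\epsilon))$, so losing the signs costs exactly the gain from acceleration.

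## I. Introduction

In wireless FL, devices train a common model by sending gradients to a parameter server (PS) over unreliable links. When power and bandwidth cannot protect a whole gradient, the system must decide which part of it to protect.

A long line of work favors the signs. In [2] and [3], only the sign of each gradient entry was transmitted. In [1], Yue *et al.* proposed sign-prioritized FL (SP-FL), which places signs and moduli in separate packets and gives the sign packet priority. A missing modulus packet is replaced by a compensation vector, whereas a modulus packet without its signs is rejected. The convergence bound of [1] becomes infinite as the delivery probability of the sign packet tends to zero. The limits of signs alone have also been examined, through counterexamples [4], under data heterogeneity [5], and in a query model [6].

The opposite case has received much less attention. In [7] and [8], it was shown that a convex function bounded from below is determined up to a constant by the norm of its gradient. These results use exact values at every point and give no round count. An elementary protocol perturbs one coordinate at a time and checks whether the corresponding modulus grows, which takes order $l$ rounds per gradient. We know of no better earlier bound for learning from moduli, and of no lower bound beyond those that hold for full gradients.

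Our tools are related to work on matrix-vector queries. The diagonal of a matrix was estimated by Hutchinson-type random probing in [9] and [10], and symmetry was tested with a constant number of products in [11]. In [12], a square-root saving in queries was obtained for learning a matrix from a known finite family. The cost of having no access to the transpose was studied in [13]. Lower bounds for quadratic minimization with full gradients were proved in [14], using Wishart matrices, and in [15]. Here the matrix is an unknown Hessian whose rows carry unknown signs, and a single query must serve all devices.

This paper makes three contributions.

- We give two decoders that retrieve all gradient signs from modulus packets, with no change at the devices. One uses the positivity of the Hessian and takes $O(\kappa\log(2Kl))$ rounds. The other uses its symmetry and takes $O(1+\sqrt{l/b})$ rounds.
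- We obtain linear convergence without signs for all smooth strongly convex local losses, with only logarithmic dependence on the dimension. For quadratic losses, the retrieval cost is paid once.
- We prove a matching lower bound for quadratic losses and many devices. Each decoder is optimal up to a constant in its own regime.

Section II presents the model and the method. Section III analyzes convergence, Section IV gives the lower bound, and Section V concludes. The main proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. The modulus $|\cdot|$, the sign $s(\cdot)$ and the product $\odot$ act entrywise. For a sign vector $\mathbf s$ we write $\mathbf S=\mathrm{diag}(\mathbf s)$. The matrix $\mathbf P_T$ projects onto the coordinates in $T$.

## II. System Model and the Proposed Strategy

### A. Federated Learning Model

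Device $k$ holds a loss $F_k:\mathbb R^l\to\mathbb R$, and the global loss is $F=\frac1K\sum_{k=1}^K F_k$. In each round, the PS broadcasts one vector $\mathbf w$, chosen from the past packets and its own randomness. As in [1], the downlink is error-free and each device computes its full local gradient. Units are fixed by Assumption 1 below.

### B. Modulus Packet Model

All sign packets are lost. From device $k$, the PS receives only a vector $\mathbf m_k(\mathbf w)$ with
$$\big\|\mathbf m_k(\mathbf w)-|\nabla F_k(\mathbf w)|\big\|\le 2^{-b}\big(1+\|\nabla F_k(\mathbf w)\|\big).\tag{1}$$
The error is otherwise arbitrary and may depend on the past. The quantizer of [1] satisfies (1) with $b+1+\lceil\frac12\log_2 l\rceil$ bits per entry.

A protocol is *$\epsilon$-accurate* on a class of losses if its output $\hat{\mathbf w}$ satisfies $\|\nabla F(\hat{\mathbf w})\|\le\epsilon$ with probability at least $0.9$, for every instance in the class and every error rule obeying (1). Throughout, $0<\epsilon\le1/2$.

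### C. Proposed Sign-Retrieval Method

*1) Jitter and probing:* Let $\theta=2^{-b/6}$ and $h=\theta^3$. To estimate $\nabla F(\mathbf w)$, the PS broadcasts $\bar{\mathbf w}=\mathbf w+\boldsymbol\xi$, with $\boldsymbol\xi$ uniform on $[-\theta,\theta]^l$. A *probe* $\mathbf u$ uses two further rounds and returns
$$\mathbf y_k(\mathbf u)=\frac{\mathbf m_k(\bar{\mathbf w}+h\mathbf u)-\mathbf m_k(\bar{\mathbf w}-h\mathbf u)}{2h},\qquad k=1,\dots,K.$$
Write $\mathbf s_k=s(\nabla F_k(\bar{\mathbf w}))$ and, when it exists, $\mathbf H_k=\nabla^2F_k(\bar{\mathbf w})$. For a Lipschitz Hessian, $\mathbf y_k(\mathbf u)$ is close to $\mathbf S_k\mathbf H_k\mathbf u$. Both decoders below use independent standard Gaussian probes, shared by all devices.

*2) Correlation decoder:* For a failure probability $\beta$, take $B=\lceil8\ln(2Kl/\beta)\rceil$ batches of $\lceil96\kappa\rceil$ probes. Each batch votes with the sign of its average of $\mathbf u\odot\mathbf y_k(\mathbf u)$. The output $\hat{\mathbf s}_k$ is the entrywise majority. This is the diagonal estimator of [9], [10], applied to a nonlinear map.

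*3) Symmetry decoder:* Let $m$ be the smallest even integer with $m\ge\max\{4,\sqrt{48l/b}\}$. Arrange $2m$ probes as the columns of $\mathbf U,\mathbf V\in\mathbb R^{l\times m}$, and let $\mathbf Y,\mathbf Z$ hold the corresponding responses of device $k$. A candidate $\mathbf s'\in\{\pm1\}^l$ *passes* if
$$\|\mathbf V^T\mathbf S'\mathbf Y-\mathbf Z^T\mathbf S'\mathbf U\|\le\theta^2.\tag{2}$$
Many candidates may pass. For example, all of them pass when $\mathbf H_k$ is diagonal. We therefore compare them in pairs.

For a nonempty coordinate set $T$, let $t=\min\{|T|,m/2\}$, and let $\mathcal D_T$ be the span of the top $t$ right singular vectors of $\mathbf P_T\mathbf U$. Suppose $\mathbf s'$ and $\mathbf s''$ differ exactly on $T$. We say that $\mathbf s'$ *beats* $\mathbf s''$ if the form
$$\mathbf a\mapsto\mathbf a^T\mathbf U^T\mathbf P_T\mathbf S'\mathbf Y\mathbf a\tag{3}$$
is positive definite on a subspace of $\mathcal D_T$ of dimension greater than $t/2$. Exchanging the two candidates negates (3), so they cannot beat each other. The output $\hat{\mathbf s}_k$ is the passing candidate that beats all other passing candidates, and is arbitrary if there is none.

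*4) Aggregation and update:* The PS forms $\hat{\mathbf g}=\frac1K\sum_k\hat{\mathbf s}_k\odot\mathbf m_k(\bar{\mathbf w})$ and uses it in Nesterov's method, stated in Lemma 1.

## III. Convergence Analysis of Sign-Free FL

### A. Assumptions and Preliminary Lemmas

**Assumption 1.** Each $F_k$ is $1$-strongly convex and $\kappa$-smooth, with $\kappa\ge2$ and $\|\nabla F_k(\mathbf 0)\|\le1$.

Losses that are $\mu$-strongly convex and $L$-smooth, with initial gradients bounded by $G$, take this form after rescaling. Then $\kappa=L/\mu$, and accuracy is measured relative to $G$. No similarity between devices is required.

**Assumption 2.** The precision satisfies $b\ge C_0\log_2\Lambda$, where $\Lambda=Kl\kappa(1+\rho)/\epsilon$ and $C_0$ is a sufficiently large absolute constant.

Here $\rho$ comes from the next assumption, which is imposed only where stated. Elsewhere we set $\rho=0$.

**Assumption 3.** Each $\nabla^2F_k$ is $\rho$-Lipschitz.

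We write $x\lesssim y$ if $x\le\Lambda^ay$ for an absolute constant $a$ independent of $C_0$. Since $\theta\le\Lambda^{-C_0/6}$, a quantity $\lesssim\theta$ is below any fixed power of $1/\Lambda$ once $C_0$ is large. We use this finitely many times and fix $C_0$ last.

**Lemma 1.** *Let $f$ be $\mu$-strongly convex and $\mu\chi$-smooth, with $\chi>1$ and $\|\nabla f(\mathbf 0)\|\le G$. Starting from $\mathbf x_0=\mathbf w_0=\mathbf 0$, let*
$$\mathbf x_n=\mathbf w_{n-1}-\frac{\hat{\mathbf g}_n}{\mu\chi},\qquad\mathbf w_n=\mathbf x_n+\frac{\sqrt\chi-1}{\sqrt\chi+1}(\mathbf x_n-\mathbf x_{n-1}).$$
*Suppose $\|\hat{\mathbf g}_j-\nabla f(\mathbf w_{j-1})\|\le\epsilon G/(8\chi)$ for all $j\le n$. Then $\|\mathbf w_n\|\le9G/\mu$. If also $n\ge2\sqrt\chi\ln(3\chi/\epsilon)$, then $\|\nabla f(\mathbf x_n)\|\le\epsilon G$.*

*Proof.* Rescale so that $\mu=G=1$. Let $\Delta=\epsilon/(8\chi)$ and $\lambda=(1-\chi^{-1/2})^{1/2}$. With exact proximal steps, [16, Proposition 4] gives
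$$\sqrt{f(\mathbf x_n)-f^*}\le\lambda^n\sqrt{2(f(\mathbf 0)-f^*)}+\sqrt2\,\Delta\sum_{j=1}^n\lambda^{n-j}.$$
The right side is at most $e^{-n/(2\sqrt\chi)}+2\sqrt{2\chi}\,\Delta$. Strong convexity then gives $\|\mathbf x_n-\mathbf x^*\|\le2$. As $\|\mathbf x^*\|\le1$, we get $\|\mathbf x_n\|\le3$ and $\|\mathbf w_n\|\le9$. The last claim follows from $\|\nabla f\|^2\le2\chi(f-f^*)$. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\|\mathbf w\|\lesssim1$. With probability at least $1-Kl\theta$, every entry of every $\nabla F_k(\bar{\mathbf w})$ has modulus above $\theta^2$. On this event, every probe with $\|\mathbf u\|\lesssim1$ satisfies*
$$\Big\|\mathbf y_k(\mathbf u)-\mathbf S_k\frac{\nabla F_k(\bar{\mathbf w}+h\mathbf u)-\nabla F_k(\bar{\mathbf w}-h\mathbf u)}{2h}\Big\|\lesssim\theta^3.\tag{4}$$
*Under Assumption 3, it also satisfies*
$$\|\mathbf y_k(\mathbf u)-\mathbf S_k\mathbf H_k\mathbf u\|\lesssim\theta^3.\tag{5}$$

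*Proof.* The derivative $\partial_iF_k$ increases in coordinate $i$ with slope at least $1$. Given the other coordinates, $|\partial_iF_k|\le\theta^2$ therefore confines $\xi_i$ to an interval of length at most $2\theta^2$. This has probability at most $\theta$, and a union bound proves the first claim.

A probe moves a gradient by at most $\kappa h\|\mathbf u\|<\theta^2$, so no sign changes. The packet errors are $\lesssim\theta^6$, which gives (4). The Taylor remainder adds at most $\rho h\|\mathbf u\|^2/2$, which gives (5). ∎

### B. Analysis of Retrieval and Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\|\mathbf w\|\le\Lambda^{10}$ and $\Lambda^{-10}\le\beta\le1/2$. Use either*

1. *the correlation decoder, which takes $O(\kappa\log(Kl/\beta))$ rounds, or*
2. *under Assumption 3, the symmetry decoder, which takes $O(1+\sqrt{l/b})$ rounds.*

*With probability at least $1-\beta$, the event of Lemma 2 holds, $\hat{\mathbf s}_k=\mathbf s_k$ for all $k$, and $\|\hat{\mathbf g}-\nabla F(\mathbf w)\|\lesssim\theta$.*

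*Proof.* See Appendix A. ∎

To state the cost of training, define
$$J=\lceil2\sqrt\kappa\ln(3\kappa/\epsilon)\rceil,\qquad M=\min\big\{\kappa\log(2Kl),\ 1+\sqrt{l/b}\big\}.$$
Let $M'$ be $M$ with $\log(KlJ)$ in place of $\log(2Kl)$. By Lemma 1, $J$ rounds suffice when the signs are delivered.

**Theorem 2.** *Under Assumptions 1 and 2, there are $\epsilon$-accurate protocols that use modulus packets only and have the following round counts.*

| | Class of losses | Rounds |
|---|---|---|
| (a) | No further condition | $O(J\kappa\log(KlJ))$ |
| (b) | Assumption 3 | $O(JM')$ |
| (c) | Assumption 3, and $\nabla^2F(\mathbf w)\preceq\gamma\nabla^2F(\mathbf w')$ for all $\mathbf w,\mathbf w'$ | $O(\gamma\log(\kappa/\epsilon)(J+M'))$ |
| (d) | Quadratic | $2J+O(M)$ |

*Proof.* See Appendix B. ∎

The condition in (c) is a global form of the Hessian stability of [17]. By (b), moduli with $b\ge l$ attain the accelerated round count $O(J)$ for every loss with a Lipschitz Hessian.

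**Remark 1.** The roles of the two packets cannot be exchanged. Take $F_1=\frac a2(w-\frac12)^2$ and $F_2=\frac{3-a}2(w+\frac12)^2$ with $a\in\{1,2\}$. The sign packets do not depend on $a$, but $F'(w)=\frac32w\pm\frac14$. No sign-only protocol is therefore $\epsilon$-accurate for $\epsilon<1/4$, in any number of rounds. This is an instance of the heterogeneity effect discussed in [5].

**Remark 2.** Suppose each modulus packet arrives with probability at least $p$, independently over rounds. Repeating each of $N$ broadcasts $\lceil p^{-1}\ln(100KN)\rceil$ times reproduces our model except with probability $0.01$. Training thus converges even if the sign packet receives no transmit power. Under our assumptions, the blow-up in [1, Remark 2] comes from the aggregation rule and can be avoided.

## IV. Lower Bound for Sign-Free FL

### A. Bound for Adaptive Protocols

The decoders use random probes and do not adapt them to the responses. With many devices, adaptation brings little.

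**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge10$, $b\ge\log_2(Kl\kappa)$, $0<\nu\le1/9$ and $\epsilon\le c\sqrt{\nu/K}$. Every protocol that is $\epsilon$-accurate on the quadratic losses satisfying Assumption 1 uses, in the worst case, at least*
$$N=\Big\lfloor c\min\Big\{\kappa\ln\frac1\nu,\ \sqrt{\frac{\nu\min\{K,l\}}{b}}\Big\}\Big\rfloor\tag{6}$$
*rounds.*

*Proof.* See Appendix C. ∎

The free parameter $\nu$ measures the fraction of signs that remain uncertain. The two terms in (6) mirror the two decoders. The Hessian diagonal supplies a signal-to-noise ratio of order $1/\kappa$ per sign and round. Symmetry supplies $O(N^2)$ constraints per device, each worth $O(b)$ bits.

**Corollary 1.** *Let $N^*$ be the optimal round count on quadratic losses under Assumptions 1 and 2. Let $\kappa\ge10$, $K\ge l$ and $\epsilon\le c/(3\sqrt K)$. Then*
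$$\Omega\big(\min\{\kappa,\sqrt{l/b}\}\big)\le N^*\le O\big(J+\min\{\kappa\log(2Kl),\sqrt{l/b}\}\big).$$
*Moreover:*

1. *If $J\le\sqrt{l/b}\le\kappa$, then $N^*=\Theta(\sqrt{l/b})$.*
2. *If $K=l$ is large, $\epsilon=1/l$, $b\le l^{1/4}$ and $\kappa\le l^{1/5}$, then $N^*=\Theta(\kappa\log(1/\epsilon))$.*

*Proof.* The upper bounds are Theorem 2(d). At least one round is needed, so the floor in (6) affects only constants. Take $\nu=1/9$ for the display and for item 1. Take $\nu=l^{-1/4}$ for item 2. ∎

**Remark 3.** With full gradients, accuracy $1/l$ requires $\Omega(\sqrt\kappa\log l)$ rounds when $l$ exceeds a sufficiently large power of $\kappa$ [15, Theorem E.2]. In that range of item 2, the optimal count is $\Theta(\sqrt\kappa\log(1/\epsilon))$ with signs and $\Theta(\kappa\log(1/\epsilon))$ without them.

### B. Complexity and Limitations

The correlation decoder costs $O(Kl)$ operations per round, the same as reading the packets. The symmetry decoder enumerates sign vectors and takes exponential time, so it establishes a round count only.

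The lower bound needs many devices and concerns worst-case errors within (1). It does not settle the case of a single device or of one specific quantizer. For general smooth losses, it leaves a gap between $\kappa$ and $\kappa^{3/2}$, up to logarithms.

Some curvature assumption is unavoidable, since $F_k$ and $-F_k$ produce the same moduli. Our results do not cover the nonconvex, three-bit experiments of [1].

## V. Conclusion

For strongly convex local losses, modulus packets determine the gradient signs, and the PS can extract those signs by perturbing its broadcasts. For quadratic losses and many devices, all the sign packets of a training run are worth about $\min\{\kappa,\sqrt{l/b}\}$ rounds. The optimal power of $\kappa$ for general smooth losses, and an efficient decoder using $O(1+\sqrt{l/b})$ rounds, remain open.

## Appendix A: Proof of Theorem 1

The event of Lemma 2 fails with probability at most $\beta/4$. Both decoders use $\lesssim1$ probes. By Markov's inequality, all probes have norm $\lesssim1$ except with probability $\beta/4$. If all signs are decoded correctly, then (1) and $\|\boldsymbol\xi\|\le\sqrt l\,\theta$ give $\|\hat{\mathbf g}-\nabla F(\mathbf w)\|\lesssim\theta$.

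It remains to bound the further failure probability by $\beta/2$. We condition on $\bar{\mathbf w}$ only, so the probes remain Gaussian.

### 1) Correlation decoder

Fix $k$ and $i$. Let $\phi(\mathbf u)=\partial_iF_k(\bar{\mathbf w}+h\mathbf u)/h$ and $\psi=\phi-\mathbb E\phi$. The function $\phi$ is Lipschitz. Almost everywhere, its gradient is row $i$ of the Hessian $\mathbf H$ at $\bar{\mathbf w}+h\mathbf u$, which is symmetric with $\mathbf I\preceq\mathbf H\preceq\kappa\mathbf I$. Hence
$$\|\nabla\phi\|^2=(\mathbf H^2)_{ii}\le\kappa H_{ii}.$$
Put $a=\mathbb EH_{ii}\ge1$. The Gaussian Poincaré inequality gives $\mathbb E\psi^2\le\mathbb E\|\nabla\phi\|^2\le\kappa a$.

Let $X=u_i(\phi(\mathbf u)-\phi(-\mathbf u))/2$. Gaussian integration by parts gives $\mathbb EX=a$ and
$$\mathbb E[u_i^2\psi^2]=\mathbb E\psi^2+2\mathbb E[u_i\psi\,\partial_i\psi]\le\mathbb E\psi^2+\tfrac12\mathbb E[u_i^2\psi^2]+2\mathbb E(\partial_i\psi)^2.$$
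Therefore $\mathbb EX^2\le\mathbb E[u_i^2\psi^2]\le6\kappa a$.

By Chebyshev's inequality, a batch average of $X$ is at most $1/2$ with probability at most $24\kappa a/(96\kappa a^2)\le1/4$. By Hoeffding's inequality, more than half of the batch averages exceed $1/2$, except with probability $e^{-B/8}\le\beta/(2Kl)$.

By (4), entry $i$ of $\mathbf u\odot\mathbf y_k(\mathbf u)$ differs from $s_{k,i}X$ by less than $1/2$. Each of those batches thus votes for $s_{k,i}$. A union bound over $k$ and $i$ finishes this case.

### 2) Symmetry decoder

Fix a device and drop its index. For nonempty $T$, let $t=\min\{|T|,m/2\}$ and $\mathbf C_T=\mathbf P_T\mathbf H-\mathbf H\mathbf P_T$. We first show that, except with probability $\lesssim\theta$, every such $T$ satisfies
$$\sigma_t(\mathbf P_T\mathbf U)\ge2\theta,\tag{7}$$
$$\sigma_{\lceil t/2\rceil}(\mathbf C_T\mathbf U)\ge\theta\ \Longrightarrow\ \|\mathbf V^T\mathbf C_T\mathbf U\|>\theta^2.\tag{8}$$
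We use the fact that a centered Gaussian with standard deviation $\sigma$ lies in $[-x,x]$ with probability at most $x/\sigma$.

*Proof of (7).* Adding rows cannot decrease singular values, so we may assume $|T|\le m/2$. If (7) fails, some row $i\in T$ of $\mathbf U$ lies within $2\theta\sqrt m$ of the span of the other rows in $T$. That span has codimension at least $m/2$, so this has probability at most $(2\theta\sqrt m)^{m/2}$. There are at most $l^{m/2}$ pairs $(T,i)$. The total probability is at most $(2l\theta\sqrt m)^{m/2}\lesssim\theta$.

*Proof of (8).* Condition on $\mathbf U$ and suppose the premise holds. Apply $\mathbf V^T\mathbf C_T\mathbf U$ to the top $\lceil t/2\rceil$ right singular vectors of $\mathbf C_T\mathbf U$. The resulting entries are at least $mt/2$ independent Gaussians, each with standard deviation at least $\theta$. They all have modulus at most $\theta^2$ with probability at most $\theta^{mt/2}$. Our choice of $m$ gives $2^l\le\theta^{-m^2/8}$. The sum over $T$ is therefore at most
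$$\sum_{1\le t<m/2}(l\theta^{m/2})^t+2^l\theta^{m^2/4}\le2l\theta^2+\theta^2.$$

A union bound over devices keeps the total failure probability below $\beta/2$.

*The true signs win.* By (5), $\mathbf Y=\mathbf S\mathbf H\mathbf U+\mathbf E_1$ and $\mathbf Z=\mathbf S\mathbf H\mathbf V+\mathbf E_2$, where
$$(\|\mathbf U\|+\|\mathbf V\|)(\|\mathbf E_1\|+\|\mathbf E_2\|)\le\theta^2.$$
If $\mathbf s'$ differs from $\mathbf s$ exactly on $T$, then $\mathbf S'\mathbf S=\mathbf I-2\mathbf P_T$. The matrix in (2) is then within $\theta^2$ of $-2\mathbf V^T\mathbf C_T\mathbf U$. Taking $T$ empty shows that $\mathbf s$ passes.

Suppose $\mathbf s'\ne\mathbf s$ also passes, so that $\|\mathbf V^T\mathbf C_T\mathbf U\|\le\theta^2$. By (8), we have $\|\mathbf C_T\mathbf U\mathbf a\|\le\theta\|\mathbf a\|$ on a subspace of codimension $\lceil t/2\rceil-1<t/2$. Its intersection with $\mathcal D_T$ has dimension greater than $t/2$.

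Take a unit vector $\mathbf a$ in this intersection and let $\mathbf x=\mathbf U\mathbf a$. Since $\mathbf P_T\mathbf H=\mathbf P_T\mathbf H\mathbf P_T+\mathbf P_T\mathbf C_T$, inequality (7) yields
$$\mathbf x^T\mathbf P_T\mathbf H\mathbf x\ge\|\mathbf P_T\mathbf x\|\big(\|\mathbf P_T\mathbf x\|-\theta\big)\ge2\theta^2.$$
The form (3) for the true signs differs from the left side by at most $\theta^2$, so it is positive. Thus $\mathbf s$ beats every other passing candidate and is the output. ∎

## Appendix B: Proof of Theorem 2

*Parts (a) and (b).* Run $J$ steps of Lemma 1 on $F$. Obtain each gradient from Theorem 1 with fresh randomness and $\beta=1/(10J)$. While the retrievals succeed, the target points have norm at most $9$ and the gradient errors are at most $\epsilon/(8\kappa)$. All retrievals succeed with probability at least $0.9$. Use the correlation decoder for (a) and the cheaper decoder for (b).

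*Part (d).* Apply Theorem 1 once at $\mathbf w=\mathbf 0$, with $\beta=0.1$. Keep the resulting $\bar{\mathbf w}$ and signs, and let $\mathbf H=\nabla^2F(\bar{\mathbf w})$. By (5), every later probe with $\|\mathbf u\|\lesssim1$ gives
$$\Big\|\frac1K\sum_k\mathbf S_k\mathbf y_k(\mathbf u)-\mathbf H\mathbf u\Big\|\lesssim\theta^3.\tag{9}$$
Since $\nabla F(\mathbf w)=\nabla F(\mathbf 0)+\mathbf H\mathbf w$, each step of Lemma 1 now costs two rounds.

*Part (c).* We may assume $2\le\gamma\le\kappa$. One retrieval at the origin again provides (9). The function $f(\mathbf v)=F(\mathbf H^{-1/2}\mathbf v)$ is $\gamma^{-1}$-strongly convex and $\gamma$-smooth, and $\|\nabla f(\mathbf 0)\|\le1$. Apply Lemma 1 to $f$ with accuracy $\epsilon/\sqrt\kappa$. This takes $J'=O(\gamma\log(\kappa/\epsilon))$ steps and gives $\|\nabla F\|\le\epsilon$.

In the original coordinates, a step at $\mathbf w$ needs only a vector $\mathbf z$ with
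$$\|\mathbf H\mathbf z-\nabla F(\mathbf w)\|\le\frac{\epsilon}{8\gamma^2\sqrt\kappa},$$
because the left side bounds the gradient error $\|\mathbf H^{1/2}\mathbf z-\mathbf H^{-1/2}\nabla F(\mathbf w)\|$.

To find $\mathbf z$, first obtain $\hat{\mathbf g}$ by a retrieval at $\mathbf w$, where $\|\mathbf w\|\le9\gamma$. Then apply Lemma 1 to $\frac12\mathbf z^T\mathbf H\mathbf z-\hat{\mathbf g}^T\mathbf z$, computing its gradients from (9). Since $\|\hat{\mathbf g}\|\le2+9\kappa^2$, this takes $O(J)$ rounds. Use $\beta=1/(10(J'+1))$ in all retrievals. As $\log J'=O(\log J)$, each retrieval costs $O(M')$ rounds. ∎

## Appendix C: Proof of Theorem 3

We may assume $N\ge1$. Suppose that an $\epsilon$-accurate protocol uses at most $N$ rounds, and pad it to exactly $N$. Put
$$n=\min\{K,l\},\qquad\chi=\min\{\kappa,\sqrt{c\nu n/b}\},\qquad r=\lceil10l/\chi\rceil.$$
For small $c$, (6) implies $10\le\chi\le\sqrt l$ and $N\le\sqrt c\,\chi\ln(1/\nu)$. It follows that $1+9l/r\le\chi$ and
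$$\frac Nc\le r\le l,\qquad N^2b\le c^2\nu n,\qquad lNb\le crK,\qquad\frac{13rN}{l}\le\frac12\ln\frac1\nu.\tag{10}$$

We use the following fact [18, Corollary 5.35]. For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$, except with probability $2e^{-x^2/2}$.

### 1) The instance and its packets

Independently for each device, draw $\mathbf s_k$ uniformly from $\{\pm1\}^l$, together with independent standard Gaussian matrices $\mathbf W_k\in\mathbb R^{l\times r}$ and $\mathbf E_k\in\mathbb R^{l\times N}$. Set
$$\mathbf A_k=\mathbf I+\frac1r\mathbf W_k\mathbf W_k^T,\qquad F_k(\mathbf w)=\frac12\mathbf w^T\mathbf A_k\mathbf w+\frac{\mathbf s_k^T\mathbf w}{\sqrt l}.$$
Then $|\nabla F_k(\mathbf w)|=|\mathbf S_k\mathbf A_k\mathbf w+\mathbf 1/\sqrt l|$.

Let $\eta=2^{-b}/(2\kappa)$ and $\delta=2^{-b}/(6\sqrt l)$. Both $\ln(3/\eta)$ and $\ln(3/\delta)$ are at most $3b$. Fix an $\eta$-net of the unit sphere with at most $(3/\eta)^l$ points. The packets for the $j$-th broadcast $\mathbf w_j$ are generated as follows, with all choices made by fixed rules.

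1. Round $\mathbf w_j/\|\mathbf w_j\|$ to a net point $\mathbf z_j$. If $\mathbf w_j=\mathbf 0$, take any net point.
2. Extend $\mathbf u_1,\dots,\mathbf u_{j-1}$ to an orthonormal list $\mathbf u_1,\dots,\mathbf u_j$ whose span contains $\mathbf z_j$. Write $\mathbf z_j=\sum_{i\le j}a_i\mathbf u_i$.
3. Let $\mathbf y_{k,j}$ be $\mathbf S_k\mathbf A_k\mathbf u_j$ plus $\delta$ times column $j$ of $\mathbf E_k$. Return
$$\mathbf m_k(\mathbf w_j)=\Big|\,\|\mathbf w_j\|\sum_{i\le j}a_i\mathbf y_{k,i}+\mathbf 1/\sqrt l\,\Big|.$$

Except with probability $4Ke^{-l/2}\le0.01$, all $\mathbf W_k$ and $\mathbf E_k$ have norm at most $3\sqrt l$. Here we used $\ln K\le b\le c^2l$. On this event $\|\mathbf A_k\|\le\chi\le\kappa$, so Assumption 1 holds. The packet error is at most
$$(\kappa\eta+3\delta\sqrt l)\|\mathbf w_j\|=2^{-b}\|\mathbf w_j\|.$$
This obeys (1), since $\|\mathbf w\|\le\|\mathbf A_k\mathbf w\|\le1+\|\nabla F_k(\mathbf w)\|$.

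Also $\mathbb E\|\nabla F(\mathbf 0)\|^2=1/K$. Hence the event
$$\mathcal G=\Big\{\max_k\|\mathbf A_k\|\le\chi,\quad\|\nabla F(\mathbf 0)\|\le\frac{10}{\sqrt K},\quad\|\nabla F(\hat{\mathbf w})\|\le\epsilon\Big\}$$
has probability at least $0.99\cdot0.9-0.01>0.88$. Fix the random seed of the PS so that this remains true. All broadcasts and the output are now functions of the *record* $\mathcal Y=(\mathbf Y_1,\dots,\mathbf Y_K)$, where
$$\mathbf Y_k=\mathbf S_k\mathbf A_k\mathbf U+\delta\mathbf E_k,\qquad\mathbf U=[\mathbf u_1,\dots,\mathbf u_N].\tag{11}$$

### 2) Fixed directions leave many signs unknown

First let $\mathbf U$ in (11) be a fixed matrix with orthonormal columns. Consider any randomized estimator of the $Kl$ signs from the record, and let $D$ count its errors. We claim that
$$\Pr\{D\le\nu Kl/16\}\le e^{3bKN^2-\nu Kl/16}+e^{-rK/128}.\tag{12}$$

The matrices $\boldsymbol\Xi_k=\mathbf W_k^T\mathbf U$ are independent and standard Gaussian. Let $\boldsymbol\Sigma_k=\boldsymbol\Xi_k^T\boldsymbol\Xi_k/r$, and call device $k$ *regular* if $\frac14\mathbf I\preceq\boldsymbol\Sigma_k\preceq4\mathbf I$. Since $N\le r/16$, a device is irregular with probability at most $2e^{-r/32}$. Thus at least half of the devices are regular, except with probability $2^K(2e^{-r/32})^{K/2}\le e^{-rK/128}$. Condition on values of the $\boldsymbol\Xi_k$ for which this holds.

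We have
$$\mathbf A_k\mathbf U=\mathbf U(\mathbf I+\boldsymbol\Sigma_k)+\tfrac1r(\mathbf I-\mathbf U\mathbf U^T)\mathbf W_k\boldsymbol\Xi_k,$$
and $(\mathbf I-\mathbf U\mathbf U^T)\mathbf W_k$ is independent of $\boldsymbol\Xi_k$. Given $\mathbf s_k$, the matrix $\mathbf S_k\mathbf Y_k$ is therefore Gaussian with mean $\mathbf U(\mathbf I+\boldsymbol\Sigma_k)$ and covariance
$$\boldsymbol\Gamma_0=(\mathbf I-\mathbf U\mathbf U^T)\otimes\boldsymbol\Sigma_k/r+\delta^2\mathbf I.$$

Define a *comparison model* in which, for regular devices, this covariance is replaced by $\boldsymbol\Gamma_1=\mathbf I_l\otimes(\boldsymbol\Sigma_k/r+\delta^2\mathbf I_N)$. Since $\boldsymbol\Gamma_0\preceq\boldsymbol\Gamma_1$, the ratio of the true density to the new one is everywhere at most
$$\sqrt{\frac{\det\boldsymbol\Gamma_1}{\det\boldsymbol\Gamma_0}}=\det\Big(\mathbf I+\frac{\boldsymbol\Sigma_k}{r\delta^2}\Big)^{N/2}\le(3/\delta)^{N^2}\le e^{3bN^2}.\tag{13}$$

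In the comparison model, the pairs consisting of $s_{k,i}$ and row $i$ of $\mathbf Y_k$ are independent over all $i$ and all regular $k$. They are also independent of the irregular devices. Let $\mathbf v_i$ be row $i$ of $\mathbf U$, written as a column. Given its sign, the observed row is Gaussian with mean $s_{k,i}(\mathbf I+\boldsymbol\Sigma_k)\mathbf v_i$ and covariance $\boldsymbol\Sigma_k/r+\delta^2\mathbf I$. The Bayes error for this sign is the Gaussian tail $Q(x_{k,i})$, where
$$x_{k,i}^2\le r\,\mathbf v_i^T(\mathbf I+\boldsymbol\Sigma_k)^2\boldsymbol\Sigma_k^{-1}\mathbf v_i\le\tfrac{25}4r\|\mathbf v_i\|^2.$$

Since $\sum_i\|\mathbf v_i\|^2=N$, at least half of the rows have $\|\mathbf v_i\|^2\le2N/l$. For these rows, (10) gives $x_{k,i}^2\le\frac12\ln(1/\nu)$. The inequality $(x+y)^2/2\le x^2+y^2$ implies $Q(x)\ge e^{-x^2}/3$. At least $Kl/4$ signs thus have Bayes error at least $\sqrt\nu/3\ge\nu$.

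For each of these signs, let $\pi_{k,i}$ be the smaller of its two posterior probabilities. The $\pi_{k,i}$ are independent and have mean at least $\nu$. Given the record and the estimator's randomness, the signs are independent, and each is missed with probability at least $\pi_{k,i}$. Hence, in the comparison model,
$$\mathbb E\,2^{-D}\le\mathbb E\prod(1-\pi_{k,i}/2)\le e^{-\nu Kl/8}.$$
Markov's inequality gives $\Pr\{D\le\nu Kl/16\}\le e^{-\nu Kl/16}$ in that model. Multiplying by the factor (13) for each regular device proves (12).

### 3) Adaptive directions

The matrix $\mathbf U$ is determined by $(\mathbf z_1,\dots,\mathbf z_N)$, which takes at most $e^{3blN}$ values. The adaptive record always coincides with the fixed-direction record (11) for one of these values. A union bound, together with (10) and (12), shows that every randomized estimator based on the adaptive record satisfies
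$$\Pr\{D\le\nu Kl/16\}\le e^{-\nu Kl/32}+e^{-rK/256}\le0.01.\tag{14}$$

### 4) Unknown signs prevent accurate training

Given the instance, the density of the record is proportional to
$$\prod_k\exp\Big(-\frac1{2\delta^2}\sum_j\|\mathbf y_{k,j}-\mathbf S_k\mathbf A_k\mathbf u_j\|^2\Big),$$
where each $\mathbf u_j$ is a function of the earlier columns of the record. The pairs $(\mathbf s_k,\mathbf A_k)$ are therefore independent given $\mathcal Y$. This is the usual rectangle property of communication protocols.

Draw a second instance $(\mathbf s_k',\mathbf A_k')_k$ independently from this posterior, with losses $F_k'$. Put
$$\mathbf d_k=\nabla F_k(\hat{\mathbf w})-\nabla F_k'(\hat{\mathbf w})=(\mathbf A_k-\mathbf A_k')\hat{\mathbf w}+\frac{\mathbf s_k-\mathbf s_k'}{\sqrt l}.$$

Given $\mathcal Y$, the $\mathbf d_k$ are independent and symmetric, so multiplying them by independent uniform signs $\omega_k$ preserves their law. For fixed vectors, $Z=\|\sum_k\omega_k\mathbf d_k\|^2$ satisfies $\mathbb EZ=\sum_k\|\mathbf d_k\|^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley–Zygmund inequality yields
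$$\Pr\Big\{\Big\|\sum_k\mathbf d_k\Big\|^2\ge0.1\sum_k\|\mathbf d_k\|^2\Big\}\ge0.27.\tag{15}$$

On the other hand, both instances have the same joint law with $\mathcal Y$, and $(\mathbf s_k')_k$ is a randomized estimator to which (14) applies. With probability at least $1-2(0.12)-0.01=0.75$, both instances satisfy $\mathcal G$ and their signs differ in more than $\nu Kl/16$ places.

On that event, strong convexity gives $\|\hat{\mathbf w}\|\le\epsilon+10/\sqrt K\le11/\sqrt K$. Since $\chi\le\sqrt{c\nu K}$, we obtain
$$\Big(\sum_k\|\mathbf d_k\|^2\Big)^{1/2}\ge\tfrac12\sqrt{\nu K}-11\chi\ge\tfrac14\sqrt{\nu K},$$
while
$$\Big\|\sum_k\mathbf d_k\Big\|\le2K\epsilon\le2c\sqrt{\nu K}.$$
For small $c$, this event is disjoint from the one in (15). Their probabilities sum to more than $1$, which is a contradiction. ∎
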